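# Asymptotic normality for an additive growth curve model with any admissible number of time points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage generalized least-squares estimator in the additive growth curve model with orthogonal design matrices is known to be asymptotically normal when the number $p$ of time points is fixed. The estimator exists for every $p\le n-m$, where $n$ is the sample size and $m$ is the rank of the design. We show that its studentized form asymptotically follows the normal-theory Student law throughout this range, even when $p/n\to1$ or the degrees of freedom stay bounded. The errors need $2+\delta$ moments and bounded marginal densities, and their coordinates may be dependent. The result covers between-group contrasts for errors of any skewness, and all coefficients for centrally symmetric errors. For general coefficients and skewed errors, we determine the exact growth rate of the dimension up to which the classical limit is guaranteed by a moment condition.

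*Keywords:* asymptotic normality; covariance adjustment; growth curve model; high-dimensional data; Student distribution; two-stage generalized least squares.

## 1. Introduction

The growth curve model of Potthoff and Roy [18] describes how the mean of a repeated measurement changes with time. Its normal theory goes back to Rao [19], Khatri [9] and Grizzle and Allen [5]. Hu, Yan and You [8] allowed different groups to have different profile forms by introducing the additive model

$$Y=\sum_{i=1}^kX_i\Theta_iZ_i'+\mathcal E,\qquad X_i'X_j=0\quad(i\ne j).\tag{1}$$

Here $Y$ is $n\times p$, the $n\times m_i$ design matrices $X_i$ and the $p\times q_i$ profile matrices $Z_i$ are known and have full column rank, and $q_i<p$. The rows of $\mathcal E$ are independent and identically distributed, with a density, mean zero and covariance $\Sigma>0$. Put $X=(X_1,\dots,X_k)$ and $m=\sum_i m_i$.

The main result of [8], Theorem 4.3, extends the work of Hu and Yan [7]. If $p$ and the error law are fixed and $n^{-1}X_i'X_i\to R_i>0$, the two-stage generalized least-squares (GLS) estimator satisfies

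$$\sqrt n(\widehat\Theta_i-\Theta_i)\Rightarrow\mathcal N\bigl(0,\;R_i^{-1}\otimes(Z_i'\Sigma^{-1}Z_i)^{-1}\bigr).\tag{2}$$

(The inverses on $R_i$ and $\Sigma$ are missing from the printed statement.)

Suppose, however, that 100 animals are measured at 50 time points. The estimator can still be computed, but the covariance estimate on which it relies is far from $\Sigma$, and (2) gives no guidance. We therefore let $p$, $q_i$, $Z_i$, $\Sigma$ and the error law depend on $n$, subject only to $p\le n-m$. The numbers $k$ and $m_i$ are fixed.

Work on high-dimensional growth curve models has mostly assumed normality or changed the estimator; see [10, 23] and the discussion in [25]. Yamada et al. [25] allow nonnormal errors, but their test is based on the unweighted estimator.

Closer results concern regression with many covariates, to which (1) can be reduced. Portier and Segers [17] prove a central limit theorem for least squares with $o(\sqrt n)$ control variates under a uniform leverage bound. A bias is known to appear at order $\sqrt n$, and corrected estimators that go further are studied in [1, 3, 12, 14]. Cattaneo, Jansson and Newey [2] allow the number of covariates to be a fraction of $n$ bounded away from one, but require a nearly linear conditional mean and a negligibility condition. For the robustness of the regression $F$-test to nonnormality, see Xia et al. [24]. In the regression arising from (1), the response and the covariates are merely uncorrelated, and the covariates may use up all but a bounded number of degrees of freedom.

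We improve (2) in two ways, without changing the estimator.

* Theorem 4.4 gives the limiting law for **every** sequence $p\le n-m$, for contrasts or for symmetric errors. Its proof rests on a moment bound for least-squares residuals that is uniform in the number of covariates.
* Theorem 4.5 contains (2) and requires neither symmetry nor a contrast. With uniformly integrable $s$th moments, it gives the classical limit when $p-q_i$ is both $o(n^{1/2})$ and $O(n^{(s-2)/(s-1)})$. Both restrictions are sharp.

Section 2 defines the statistics and reduces them to a regression. Consistency is treated in Section 3 and the limiting distributions in Section 4. Section 5 gives examples showing sharpness, and Section 6 concludes. The longer proofs are collected in the Appendix.

We write $\mathscr C(X)$ for a column space, $P_X$ for the orthogonal projection onto it, $M_X=I-P_X$, and $\mathbf 1$ for the $n$-vector of ones. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. For $H>0$, $H^{1/2}$ is the lower triangular Cholesky factor and $H^{-1/2}$ is its inverse. The letter $K$ denotes constants that do not depend on $n$.

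## 2. Two-stage generalized least-squares estimators

Fix $i$; we omit this index where possible. Put

$$d=p-q_i,\qquad \nu=n-m-d,\qquad S=Y'M_XY=\mathcal E'M_X\mathcal E.$$

The matrix $S$ is almost surely invertible, and the first-stage estimator of [8] is $\widehat\Sigma=S/(n-m)$. With

$$\widehat B=(X_i'X_i)^{-1}X_i'Y,\qquad\widehat\Gamma=(Z_i'S^{-1}Z_i)^{-1},\qquad\Gamma=(Z_i'\Sigma^{-1}Z_i)^{-1},$$

the two-stage GLS estimator is $\widehat\Theta_i=\widehat BS^{-1}Z_i\widehat\Gamma$. As in normal theory [5, 9], define

$$\widehat R=(X_i'X_i)^{-1}+\widehat B\bigl(S^{-1}-S^{-1}Z_i\widehat\Gamma Z_i'S^{-1}\bigr)\widehat B'.$$

Let $C$ and $D$ be $f\times m_i$ and $g\times q_i$ matrices of full row rank. Their entries may depend on $n$, but $f$ and $g$ are fixed. We consider three statistics of the form $H_1^{-1/2}C(\widehat\Theta_i-\Theta_i)D'(H_2^{-1/2})'$:

| Statistic | $H_1$ | $H_2$ |
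|---|---|---|
| $T^*$ | $C(X_i'X_i)^{-1}C'$ | $D\Gamma D'$ |
| $T^\circ$ | $C(X_i'X_i)^{-1}C'$ | $D\widehat\Gamma D'/(n-m)$ |
| $T$ | $C\widehat RC'$ | $D\widehat\Gamma D'/\nu$ |

Thus $T^*$ corresponds to (2), and $T^\circ$ to the test statistic in Corollary 4.5 of [8].

Let $\mathcal T_\nu$ be the law of $\sqrt\nu\,\mathcal Z(\mathcal W^{-1/2})'$, where $\mathcal Z$ is an $f\times g$ standard normal matrix and $\mathcal W$ is an independent $g\times g$ standard Wishart matrix with $\nu$ degrees of freedom. For $f=g=1$ this is Student's $t_\nu$.

Let $\xi=\Sigma^{-1/2}\mathcal E_1$, where $\mathcal E_1'$ is the first row of $\mathcal E$.

**Assumption 1.** $\max_l(P_X)_{ll}\to0$.

**Assumption 2.** For a given $s\ge2$, the variables $|x'\xi|^s$, indexed by $n$ and by unit vectors $x$, are uniformly integrable.

**Assumption 3.** For each $j$ there is $K_j<\infty$ such that, for all $n$ and all $p\times j$ matrices $O$ with $O'O=I$, the density of $O'\xi$ is at most $K_j$.

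Assumption 1 follows from the design condition in [8]. Indeed, if rows $x_l'$ are appended successively and $n^{-1}X'X$ has a positive definite limit, then $\|x_n\|^2/n\to0$. Assumption 2 with $s=2$ is automatic for a fixed error law.

Assumption 3 holds for independent coordinates with uniformly bounded densities [20], for log-concave laws [13], and for multivariate $t$ laws with a fixed number, greater than two, of degrees of freedom. It does not require $\|\xi\|^2/p$ to concentrate.

We also use the following two alternative conditions.

* **(Sym)** $\mathcal E_1$ and $-\mathcal E_1$ have the same law.
* **(Con)** $\mathbf 1\in\mathscr C(X)$ and $C(X_i'X_i)^{-1}X_i'\mathbf 1=0$.

Condition (Sym) is the one under which [8] proves unbiasedness. Condition (Con) concerns only the design. It covers, for example, differences between groups that share the profile matrix $Z_i$.

The three statistics are unchanged when $C$ or $D$ is multiplied on the left by a lower triangular matrix with positive diagonal. We may therefore assume

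$$C(X_i'X_i)^{-1}C'=I_f,\qquad D\Gamma D'=I_g.\tag{3}$$

Choose a $p\times d$ matrix $Z_\perp$ with $Z_\perp'Z_i=0$ and $Z_\perp'\Sigma Z_\perp=I$, and set

$$U=\mathcal E\Sigma^{-1}Z_i\Gamma D',\qquad V=\mathcal EZ_\perp,\qquad A_C=X_i(X_i'X_i)^{-1}C'.$$

The rows of $(U,V)$ are independent copies of $(O'\xi)'$ for some $O$ with $O'O=I$. The columns of $A_C$ are orthonormal. Extend them to an orthonormal basis $A$ of $\mathscr C(X)$, and write $A_C'=\Pi A'$ with $\Pi=(I_f,0)$.

**Convention.** Whenever (Con) is used, we choose $\mathbf 1/\sqrt n$ as the last column of $A$, delete it from $A$, and append $\mathbf 1$ to $V$. Then $A'\mathbf 1=0$, and the rows of $(U,V)$ still have the identity as their second moment matrix.

The next lemma is the covariance adjustment of Rao [19], written for model (1).

**Lemma 2.1.** *Almost surely,*

$$T^*=\Pi(A'M_VA)^{-1}A'M_VU,\qquad C\widehat RC'=\Pi(A'M_VA)^{-1}\Pi',\qquad D\widehat\Gamma D'=U'M_{(A,V)}U.\tag{4}$$

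*Proof.* First leave $\mathbf 1$ in $\mathscr C(A)$. Orthogonality of the designs gives $C\widehat B=C\Theta_iZ_i'+A_C'\mathcal E$. We use Khatri's identity [9],

$$S^{-1}-S^{-1}Z_i\widehat\Gamma Z_i'S^{-1}=Z_\perp(Z_\perp'SZ_\perp)^{-1}Z_\perp'.$$

It gives $C\widehat RC'=I+A_C'V(V'M_AV)^{-1}V'A_C$.

Put $F=\Sigma^{-1}Z_i\Gamma$, so that $Z_i'F=I$. Multiplying the identity on the right by $SFD'$, and on the left by $A_C'\mathcal E$ or by $DF'S$, yields

$$T^*=A_C'U-A_C'V(V'M_AV)^{-1}V'M_AU,$$
$$D\widehat\Gamma D'=U'M_AU-U'M_AV(V'M_AV)^{-1}V'M_AU.$$

In the least-squares regression of $U$ on $(A,V)$, these three quantities are the $A_C$ block of the inverse Gram matrix, the coefficient of $A_C$, and the residual sum of squares matrix. None of them is affected by the Convention. Eliminating $V$ first gives (4). ∎

Let $N=n-\operatorname{rank}(V)$, so that $N-\nu$ is the number of columns of $A$. Apply the Gram–Schmidt process to the columns of $V$, then to those of $U$, and then to $N-g$ independent standard normal $n$-vectors. Let $Q$ consist of the last $N$ vectors obtained, and let $Q_U$ consist of the first $g$ columns of $Q$. Then $QQ'=M_V$.

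The Gram–Schmidt process commutes with orthogonal transformations, so the rows of $Q$ are exchangeable. Under (Sym), the law of $Q$ is also invariant under sign changes of individual rows. Under (Con), $Q'\mathbf 1=0$.

**Lemma 2.2.** *Put $G=\sqrt n\,Q'A$ and $H=G'G/N$, and let $G_U$ consist of the first $g$ rows of $G$. Then $C\widehat RC'=(n/N)\Pi H^{-1}\Pi'$ and*

$$T=\psi(G):=\sqrt{\nu/N}\,(\Pi H^{-1}\Pi')^{-1/2}\,\Pi H^{-1}G_U'\,\bigl\{(I-N^{-1}G_UH^{-1}G_U')^{-1/2}\bigr\}'.\tag{5}$$

*If $G$ is replaced by a standard normal matrix of the same size, then $\psi$ is almost surely continuous at $G$ and $\psi(G)\sim\mathcal T_\nu$.*

*Proof.* We have $M_VU=Q_UJ'$ with $J=(U'M_VU)^{1/2}$. Hence

$$A'M_VA=(N/n)H,\qquad A'M_VU=G_U'J'/\sqrt n,\qquad U'M_{(A,V)}U=J(I-N^{-1}G_UH^{-1}G_U')J'.$$

Substitute these in (4). The triangular factor $J$ cancels, giving (5).

The function $\psi(G)$ is a studentized coefficient in the regression of the $N\times g$ matrix $(I_g,0)'$ on $G$. It is continuous wherever these two matrices together have full column rank. For normal $G$ this holds almost surely, since $\nu\ge g$.

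By rotation invariance of $G$ and cancellation of triangular factors, the law of this coefficient is unchanged if $(I_g,0)'$ is replaced by an independent standard normal matrix. Given $G$, its law is then $\mathcal T_\nu$, by the usual normal regression theory. ∎

## 3. Consistency

In this section $d=o(n)$. We write $v_l'$ for the rows of $V$ and $u=(u_1,\dots,u_n)'$ for any column of $U$. The first part of the following lemma uses the small-ball method of Koltchinskii and Mendelson [11].

**Lemma 3.1.** *Let Assumption 2 hold with $s=2$, and let $d=o(n)$.*

(a) *There is $c>0$ such that, for large $n$ and every index set $\mathcal I$ with $|\mathcal I|\ge n-3$,*
$$\Pr\Bigl\{\lambda_{\min}\Bigl(\sum_{l\in\mathcal I}v_lv_l'\Bigr)<cn\Bigr\}\le e^{-cn}.$$

(b) *$n^{-1}\mathrm E\|P_Vu\|^2\to0$, and $\|P_VA\|\to0$ in probability.*

*Proof.* (a) Choose $L$ with $\mathrm E[(x'v_1)^2;|x'v_1|>L]\le1/4$ for all unit $x$. Then $\Pr(|x'v_1|\ge1/2)\ge1/(2L^2)$.

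The sets $\{v:|x'v|\ge1/2\}$ form a class of VC dimension $O(d)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{d/n})$ [26, Theorem 8.3.23]. By the bounded differences inequality, all these frequencies exceed $1/(4L^2)$ outside an event of exponentially small probability. This proves (a).

(b) Write $u=\bar u+\tilde u$, where $\bar u_l=u_l1\{|u_l|\le L\}$, and put $\delta_L=\sup_n\mathrm E\tilde u_1^2$. Since $\mathrm Ev_1u_1=0$, we have $\|\mathrm Ev_1\bar u_1\|^2=\|\mathrm Ev_1\tilde u_1\|^2\le\delta_L$. Thus $\mathrm E\|V'\bar u\|^2\le nL^2(d+1)+n^2\delta_L$. By (a),

$$n^{-1}\mathrm E\|P_Vu\|^2\le2\delta_L+2c^{-1}\{L^2(d+1)/n+\delta_L\}+2L^2e^{-cn}.$$

Let $n\to\infty$ and then $L\to\infty$. Finally, $\mathrm E\|V'A\|^2\le md$, so (a) gives $\|P_VA\|^2=O_P(d/n)$. ∎

**Theorem 3.2.** *Under the conditions of Lemma 3.1 and the normalization (3),*

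$$n^{-1/2}T^*\to0,\qquad C\widehat RC'\to I_f,\qquad n^{-1}D\widehat\Gamma D'\to I_g$$

*in probability.*

*Proof.* Lemma 3.1 gives $A'M_VA\to I$ and

$$\|A'M_VU\|\le\|A'U\|+\|P_VU\|=o_P(\sqrt n).$$

Uniform integrability gives $U'U/n\to I$, and hence $U'M_VU/n\to I$. Now apply (4). ∎

## 4. Asymptotic normality

When $d$ is comparable with $n$, the estimated weights need not be close to their population values. We work instead with the matrix $Q$, and the essential step is to show that its columns are spread over all observations. The following lemma does this for any number of covariates.

**Lemma 4.1.** *Let $W$ be an $n\times p_0$ matrix, $2\le p_0\le n$, whose rows are independent copies of $w'$, where $\mathrm Eww'=I$. Suppose that, for some $s>2$, all unit vectors $x$ and all $t>0$:*

(i) *$\mathrm E|x'w|^s\le K_0$;*

(ii) *$\Pr(|x'w|\le t)\le K_0\sqrt t$;*

(iii) *for each $j\ge1$, $\Pr(\|Pw\|\le t)\le K_j't^j$ for every orthogonal projection $P$ of rank at least $j+2$.*

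*Let $r$ be the residual vector in the regression of the first column of $W$ on the other columns. For every $\sigma\in(2,s)$,*

$$\mathrm E\bigl|\sqrt n\,r_1/\|r\|\bigr|^\sigma\le K,$$

*where $K$ depends only on $s$, $\sigma$, $K_0$ and finitely many of the $K_j'$.*

The Appendix contains the proof. It compares one residual with a block of other residuals after projecting out a few directions. Such projections are familiar from work on random matrices with independent entries [15, 21, 22]. Here the coordinates of a row may be dependent and the aspect ratio is arbitrary.

**Lemma 4.2.** *Under Assumption 2 with $s>2$ and Assumption 3, the variables $nQ_{1j}^2$, indexed by $n$ and $j\le N$, are uniformly integrable.*

*Proof.* Given $(U,V)$, the columns of $Q$ with index greater than $g$ all have the same law. It therefore suffices to consider $j\le g+1$.

Each such column is a normalized residual as in Lemma 4.1. Up to order, $w$ is a subvector of $(1,\xi'O,\zeta)'$, where $\zeta$ is an independent standard normal variable. Condition (i) follows from Minkowski's inequality.

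For (iii), a subspace of dimension at least $j+2$ contains a $j$-dimensional subspace on which the constant and normal coordinates vanish. Assumption 3 applies to the projection onto that subspace.

For (ii), write $x'w=x_0+\eta$, where $\eta$ is centered with variance $\varrho^2=1-x_0^2$. We may assume $t\le1/4$. If $\varrho\ge\sqrt t$, the density of $\eta$ is at most $K/\varrho$, so the probability is at most $2K\sqrt t$. If $\varrho<\sqrt t$, then $|x_0|-t\ge1/2$, and Chebyshev's inequality bounds the probability by $4t$. Lemma 4.1 now applies. ∎

The use of random signs in the next lemma follows Efron [4], and the use of random permutations follows Hoeffding [6].

**Lemma 4.3.** *Let $A$ be a nonrandom matrix with orthonormal columns and $n$ rows $a_l'$, where $\max_l\|a_l\|\to0$. Let $W$ be a random matrix of the same size with exchangeable rows $w_l'$. Suppose that $\|W\|=1$ and that $n\|w_1\|^2$ is uniformly integrable. Suppose also that either the law of $W$ is invariant under sign changes of rows, or $A'\mathbf 1=W'\mathbf 1=0$. Then*

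$$\sqrt n\operatorname{tr}(A'W)\Rightarrow\mathcal N(0,1).$$

*Proof.* Put $c_{lj}=\sqrt n\,a_l'w_j$. Then $\sum_lc_{lj}^2=n\|w_j\|^2$ and $n^{-1}\sum_{l,j}c_{lj}^2=1$. The Lindeberg sum $L_n(\epsilon)=n^{-1}\sum_{l,j}c_{lj}^21\{|c_{lj}|>\epsilon\}$ satisfies

$$\mathrm EL_n(\epsilon)\le\mathrm E\bigl[n\|w_1\|^2;\ \sqrt n\|w_1\|>\epsilon/\max_l\|a_l\|\bigr]\to0.$$

By passing to subsequences and conditioning on $W$, we may treat $(c_{lj})$ as a deterministic array with $L_n(\epsilon)\to0$ for every $\epsilon>0$. Let $\pi$ be an independent uniform permutation.

In the second case, the statistic has the law of $\sum_lc_{l\pi(l)}$, and the array has zero row and column sums. Motoo's theorem [16] states that such a permutation sum converges to $\mathcal N(0,1)$ when $n^{-1}\sum c_{lj}^2=1$ and the Lindeberg sums vanish.

In the first case, the statistic has the law of $\sum_l\varepsilon_lc_{l\pi(l)}$, with independent random signs $\varepsilon_l$. The sum of those $c_{l\pi(l)}^2$ that exceed $\epsilon^2$ has mean $L_n(\epsilon)$. The sum of the others has mean $1-L_n(\epsilon)$. By the permutation variance formula [6], its variance is at most

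$$(n-1)^{-1}\sum_{l,j}c_{lj}^41\{|c_{lj}|\le\epsilon\}\le2\epsilon^2.$$

Hence $\sum_lc_{l\pi(l)}^2\to1$ and $\max_l|c_{l\pi(l)}|\to0$ in probability. Apply the Lindeberg theorem to the signs. ∎

We can now prove the main result.

**Theorem 4.4.** *Let Assumptions 1–3 hold with some $s>2$, and suppose that (Sym) or (Con) holds. Let $p=p_n\le n-m$ be arbitrary.*

(a) *The bounded Lipschitz distance between the law of $T$ and $\mathcal T_\nu$ tends to zero.*

(b) *If $\nu\to\infty$, then $T\Rightarrow\mathcal N_{f\times g}(0,I)$ and $(\nu/n)T^\circ=T+o_P(1)$.*

(c) *If the conditions of (b) hold for several indices $i$, the corresponding statistics $T$ are asymptotically independent.*

*Proof.* Apply Lemmas 4.2 and 4.3 to linear combinations of columns of $Q$. By the Cramér–Wold device, any fixed number of distinct rows of $G$ converge jointly to a standard normal matrix. The indices of these rows may depend on $n$.

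For (a), it suffices to treat subsequences along which $\nu$ is constant or tends to infinity. If $\nu$ is constant, so is $N$. The whole matrix $G$ then converges to a standard normal matrix, and Lemma 2.2 gives $T\Rightarrow\mathcal T_\nu$.

Suppose that $\nu\to\infty$. We claim that $H\to I$ in probability. Fix a unit vector $x$, and put $y_j=(Gx)_j^2$, so that $x'Hx=N^{-1}\sum_jy_j$. The vector $Ax$ has unit length, so $\mathrm Ey_j=1$ under (Sym) and $\mathrm Ey_j=n/(n-1)$ under (Con).

Uniformly in $j\ne j'$, the pair $(y_j,y_{j'})$ converges in law to two independent $\chi_1^2$ variables. Therefore, for fixed $L$,

$$N^{-1}\sum_j\min(y_j,L)\to\mathrm E\min(\chi_1^2,L)$$

in mean square. The remainder is nonnegative, and its mean tends to $1-\mathrm E\min(\chi_1^2,L)$. Letting $L\to\infty$ gives $x'Hx\to1$, and polarization proves the claim.

Since $G_U=O_P(1)$ and $\nu/N\to1$, equation (5) now gives

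$$T=\sqrt n\,A_C'Q_U+o_P(1)\Rightarrow\mathcal N_{f\times g}(0,I).\tag{6}$$

As $\mathcal T_\nu$ has the same limit, (a) follows. Moreover,

$$T^\circ=\sqrt{(n-m)/\nu}\,(C\widehat RC')^{1/2}T,\qquad (N/n)\,C\widehat RC'\to I,$$

which proves (b).

For (c), take nonrandom $f_i\times g_i$ matrices $\Lambda_i$ with $\sum_i\|\Lambda_i\|^2=1$. Place the matrices $A_C$ for the different indices side by side. The resulting columns are orthonormal because $X_i'X_j=0$. Place the corresponding matrices $Q_U\Lambda_i'$ side by side to form $W$. Lemma 4.3 applies to this pair, and (6) with the Cramér–Wold device gives (c). ∎

When $d=o(n)$, the density bound is unnecessary, and there are two further alternatives to (Sym) and (Con).

**Theorem 4.5.** *Let Assumptions 1 and 2 hold with some $s\ge2$, and let $d=o(n)$. Suppose that one of the following holds:*

(a) *(Sym);*

(b) *(Con);*

(c) *$d=o(n^{1/2})$ and $d=O(n^{(s-2)/(s-1)})$;*

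(d) *$\operatorname{Var}(\xi'H\xi)\le K\operatorname{tr}(H^2)$ for all symmetric matrices $H$.*

*Then each of $T^*$, $T^\circ$ and $T$ equals $A_C'U+o_P(1)$ and converges in distribution to $\mathcal N_{f\times g}(0,I)$. Statistics belonging to different indices $i$ that satisfy these conditions are asymptotically independent.*

This theorem is also proved in the Appendix. Case (c) with $s=2$, fixed $p$, and $C$, $D$ identity matrices gives (2). Case (d) includes skewed errors for which $\xi$ has independent coordinates with bounded fourth moments.

Theorem 4.4 has the following consequence for tests and confidence regions.

**Corollary 4.6.** *Assume the conditions of Theorem 4.4.*

(a) *If $g=1$, then $\sup_x|\Pr(\|T\|^2/f\le x)-\Pr(F_{f,\nu}\le x)|\to0$. If also $f=1$, then $\sup_x|\Pr(T\le x)-\Pr(t_\nu\le x)|\to0$.*

(b) *If $d/n\to\theta\in[0,1)$, then $T^\circ\Rightarrow\mathcal N_{f\times g}(0,(1-\theta)^{-2}I)$.*

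*Proof.* Along the subsequences used for Theorem 4.4, the limiting distribution functions are continuous, so convergence is uniform. This gives (a). Part (b) follows from Theorem 4.4(b) and $\nu/n\to1-\theta$. ∎

For example, when $\theta=1/2$, a nominal 95% interval based on $T^\circ$ has limiting coverage of about 67%. The interval based on $T$ has the nominal coverage in the limit.

## 5. Sharpness of the conditions

In this section $k=m=q_1=f=g=1$, $X=\mathbf 1$ and $Z_1=(1,0,\dots,0)'$. Any other nonzero profile vector is obtained by a nonsingular linear transformation of the observations. Write the rows of $\mathcal E$ as $(u_l,v_l')$, with $v_l\in\mathbb R^d$.

The first result shows that condition (c) of Theorem 4.5 cannot be weakened. It also shows that (Sym) and (Con) cannot both be removed from Theorem 4.4.

**Theorem 5.1.** *Let $s\ge2$ and $d=o(n)$. Suppose that either $\liminf d/\sqrt n>0$ or $d/n^{(s-2)/(s-1)}\to\infty$. There are error laws with $\Sigma=I$, satisfying Assumptions 2 and 3, for which*

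$$\liminf\Pr(\widehat\Theta_1<\Theta_1)>1/2.$$

*In particular, none of $T^*$, $T^\circ$ and $T$ is asymptotically standard normal.*

*Proof.* In the first case, take $L=7$ and $\alpha=1/98$. In the second, take $L^2=n/d$ and $\alpha=\epsilon_nL^{-s}$, where $\epsilon_n\to0$ so slowly that

$$\sqrt n\,\alpha L=\epsilon_n(d^{s-1}/n^{s-2})^{1/2}\to\infty.$$

In both cases $n\alpha\to\infty$, and eventually $L\ge7$, $L^2\alpha\le1/2$ and $L^2d\le n$.

Take independent variables $B_l\sim\mathrm{Bernoulli}(\alpha)$, $z_l\sim\mathcal N(0,1)$ and $\zeta_l\sim\mathcal N(0,I_d)$. Set

$$u_l=L(B_l-\alpha)+\{1-L^2\alpha(1-\alpha)\}^{1/2}z_l,\qquad v_l=(1-L^2\alpha+L^2B_l)^{1/2}\zeta_l.$$

The mean is zero and $\Sigma=I$. Given $B_l$, the row is normal with covariance at least $I/2$, which gives Assumption 3. Each unit projection has conditional mean and standard deviation at most $1+LB_l$ in absolute value. Since either $L$ is fixed or $\alpha L^s\to0$, Assumption 2 holds.

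Write $P=P_V$. The sign of any $v_l$ can be changed without changing the joint law. Hence

$$\mathrm E\Bigl(n^{-1/2}\sum_{l\ne j}P_{lj}u_j\Bigr)^2=n^{-1}\mathrm E\sum_{l<j}P_{lj}^2(u_l+u_j)^2\le2\mathrm E(P_{11}u_1^2)\to0.$$

The last step uses $0\le P_{11}\le1$, $\mathrm EP_{11}=d/n$ and uniform integrability. Also, $n^{-1/2}\sum_lP_{ll}z_l$ has second moment at most $d/n$. Consequently,

$$n^{-1/2}\mathbf 1'Pu=n^{-1/2}L\Bigl(\sum_lB_lP_{ll}-\alpha d\Bigr)+o_P(1).$$

The squared operator norm of an $a\times b$ standard normal matrix is at most $3(a+b)$ with probability tending to one as $a+b\to\infty$ [26, Section 7.3]. Thus, with probability tending to one,

$$\lambda_{\max}(V'V)\le3(n+d)+3L^2(2n\alpha+d)\le12n,\qquad\sum_lB_l\|v_l\|^2\ge L^2n\alpha d/2.$$

On this event $\sum_lB_lP_{ll}\ge L^2\alpha d/24$. Since $L\ge7$,

$$n^{-1/2}\mathbf 1'Pu\ge\frac{L^3\alpha d}{48\sqrt n}+o_P(1).$$

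The deterministic term is bounded away from zero in both cases. By (4), $\widehat\Theta_1<\Theta_1$ exactly when $\mathbf 1'u<\mathbf 1'Pu$. The result follows from $n^{-1/2}\mathbf 1'u\Rightarrow\mathcal N(0,1)$. ∎

The second result shows that $s>2$ cannot be replaced by $s=2$ in Theorem 4.4.

**Theorem 5.2.** *There are symmetric error laws satisfying Assumption 2 with $s=2$ and Assumption 3, with $\nu\to\infty$, such that for every $\epsilon>0$,*

$$\liminf\Pr\bigl(\bigl||T|-1\bigr|<\epsilon\bigr)\ge e^{-1}.$$

*Proof.* Take $N=n-d=\lceil n/\log n\rceil$, $L^2=n/\sqrt{\log n}$ and $\alpha=1/n$. With $B_l,z_l,\zeta_l$ as above and independent random signs $\varepsilon_l$, put

$$u_l=L\varepsilon_lB_l+z_l,\qquad v_l=(1-B_l+B_l/\log n)\zeta_l.$$

The covariance is diagonal and tends to $I$ in operator norm. Assumption 2 follows from $\alpha L^2\to0$. Assumption 3 follows from $\alpha(\log n)^j\to0$ for every $j$.

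With probability tending to $e^{-1}$, exactly one $B_l$ equals one. Condition on this event and suppose that the index is $l=1$. The inverse Wishart mean gives

$$\mathrm E(P_V)_{11}\le\frac{d}{(N-2)\log^2n}\to0.$$

Since $\mathrm E\|M_Vz\|^2=N=o(L^2)$, the unit vector $\rho=M_Vu/\|M_Vu\|$ satisfies $\rho_1^2\to1$ in probability.

The conditional law is still invariant under sign changes of rows. Hence $\mathrm E(\sum_{l\ge2}\rho_l)^2=\mathrm E(1-\rho_1^2)\to0$, and $\mathbf 1'M_V\mathbf 1$ has mean $N$ and variance at most $2N$. By (5),

$$|T|=\frac{\sqrt{N-1}\,|\mathbf 1'\rho|}{\{\mathbf 1'M_V\mathbf 1-(\mathbf 1'\rho)^2\}^{1/2}}\to1$$

in conditional probability. ∎

## 6. Concluding remarks

For contrasts or symmetric errors, inference based on the two-stage GLS estimator remains asymptotically valid in every dimension in which the estimator exists, provided that the normal-theory studentization is used. For general coefficients and skewed errors, Theorems 4.5 and 5.1 give the exact range guaranteed by a moment condition. In particular, with uniformly integrable second moments alone, the boundedness of $p-q_i$ implicit in [8] cannot be relaxed.

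We have not obtained rates of convergence or allowed $m$ to grow, and Assumption 3 is not claimed to be necessary. The limiting law of a general coefficient under skewed errors with $d/n\not\to0$ is not determined here.

## Appendix

### Proof of Lemma 4.1

Choose, in this order, a number $h$ with $1/s+2/h\le1/\sigma$, an integer $j>2h+3$, and an integer $J>4h$. Put $b=J(j+1)$. The result is trivial for $n\le b$, so assume $n>b$. Condition (ii) implies that $W$ has full column rank almost surely.

Fix $\lambda>0$; all bounds below are uniform in $\lambda$. For $\mathcal I\subset\{1,\dots,n\}$, let $\beta_{\mathcal I}$ minimize

$$\lambda\|\beta\|^2+\sum_{l\in\mathcal I}(w_l'\beta)^2$$

among vectors whose first coordinate is one. Let $\bar w_l$ be $w_l$ without its first coordinate, and put

$$\Omega_{\mathcal I}=\operatorname{diag}\Bigl\{0,\Bigl(\lambda I+\sum_{l\in\mathcal I}\bar w_l\bar w_l'\Bigr)^{-1}\Bigr\}.$$

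For $\mathcal I\subset\mathcal I'$, subtraction of the normal equations gives

$$\beta_{\mathcal I'}=\beta_{\mathcal I}-\Omega_{\mathcal I}\sum_{l\in\mathcal I'\setminus\mathcal I}w_l\,(w_l'\beta_{\mathcal I'}).\tag{7}$$

Let $\beta$ be the minimizer using all rows, and let $\Phi$ be the minimum value. Let $\tilde\beta$ and $\tilde\Omega$ correspond to rows $2,\dots,n$. Until the last step, write $r_l=w_l'\beta$ and $\tilde r_l=w_l'\tilde\beta$. Deleting a row cannot increase the minimum, so

$$\sum_lr_l^2\le\Phi,\qquad\sum_{l\ge2}\tilde r_l^2\le\Phi.\tag{8}$$

Fix a block $B\subset\{2,\dots,n\}$ of size $b$. A subscript $B$ denotes restriction to these rows. We shall prove that

$$|r_1|\le\Lambda_B\bigl(\|r_B\|+\|\tilde r_B\|\bigr),\qquad\mathrm E\Lambda_B^\sigma\le K.\tag{9}$$

Let $\mathcal I_0$ be the complement of $B\cup\{1\}$, and put $\Omega=\Omega_{\mathcal I_0}$. Let $\omega_1\ge\omega_2\ge\cdots$ be its eigenvalues, extended by zeros, and set

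$$\tau=1+\sum_{a>j}\omega_a.$$

**Step 1: bounds for the coefficient vectors.** We show that

$$\|\beta\|\le\kappa\tau\|r_B\|,\qquad\|\tilde\beta\|\le\tilde\kappa\tau\|\tilde r_B\|,\tag{10}$$

where $\kappa$ and $\tilde\kappa$ are bounded in $L^{s_1}$, $1/s_1=1/s+1/h$, and $\tilde\kappa$ does not depend on $w_1$.

Take $\mathcal I=\mathcal I_0\cup\{1\}$ for the first inequality and $\mathcal I=\mathcal I_0$ for the second. Condition on the rows in $\mathcal I$. Write $\beta^+=\beta_{\mathcal I\cup B}$ and $\varrho=W_B\beta^+$.

Split $\Omega_{\mathcal I}=\Omega^{\rm top}+\Omega^{\rm tail}$, where the first term contains the $j$ largest eigenvalues. Since $\Omega_{\mathcal I}\le\Omega$, we have $\operatorname{tr}\Omega^{\rm tail}\le\tau$. Let $\mathscr L$ be the span of $\beta_{\mathcal I}$ and the range of $\Omega^{\rm top}$. Its dimension $j'$ lies between $1$ and $j+1$. By (7),

$$\beta^+=\ell-\Omega^{\rm tail}W_B'\varrho\qquad\text{for some }\ell\in\mathscr L.$$

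For $l\in B$, put $y_l^2=w_l'\Omega^{\rm tail}w_l/\tau$, and let $y^2=1+\sum_{l\in B}y_l^2$. By (i) and Minkowski's inequality, $y$ is bounded in $L^s$. The Cauchy–Schwarz inequality gives

$$\|\Omega^{\rm tail}W_B'\varrho\|\le\tau y\|\varrho\|,\qquad|w_l'\ell|\le|\varrho_l|+\tau y_ly\|\varrho\|\le(1+y_l)\tau y\|\varrho\|.$$

Thus $\|\beta^+\|\le y(1+\mu^{-1})\tau\|\varrho\|$, where

$$\mu=\min_{x\in\mathscr L,\ \|x\|=1}\ \max_{l\in B}\frac{|w_l'x|}{1+y_l}.$$

To bound $\mu^{-1}$, take $J$ disjoint groups of $j'$ rows from $B$. Within one group, consider the vectors $P_{\mathscr L}w_l/(1+y_l)$. Let $\delta$ be the least distance from one of them to the span of the others. Expansion in the dual basis gives $\mu\ge\delta/j'$.

Each of these distances has the form $|x'w_l|/(1+y_l)$, with $x$ a unit vector independent of $w_l$. For $t\le1$, condition (ii) and $\mathrm Ey_l^2\le1$ give

$$\Pr\Bigl(\frac{|x'w_l|}{1+y_l}\le t\Bigr)\le\Pr(|x'w_l|\le\sqrt t)+\Pr(1+y_l\ge t^{-1/2})\le Kt^{1/4}.$$

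The groups are conditionally independent, so $\Pr(\mu\le t)\le Kt^{J/4}$. Since $J>4h$, we obtain $\mathrm E\mu^{-h}\le K$. Hölder's inequality proves (10).

**Step 2: the case $\omega_j>\tau/(2b)$.** Let $\mathscr H$ be the span of the first $j$ eigenvectors of $\Omega$. Let $\Omega^-$ be the inverse of $\Omega$ on $\mathscr H$, extended by zero. Let $P$ project onto the orthogonal complement of $\Omega^-\beta_{\mathcal I_0}$ within $\mathscr H$. Its rank is $j-1$ or $j$, and it depends only on the rows in $\mathcal I_0$.

Equation (7) gives $\Omega(r_1w_1+W_B'r_B)=\beta_{\mathcal I_0}-\beta$. Multiplication by $P\Omega^-$ yields

$$r_1Pw_1+PW_B'r_B=-P\Omega^-\beta.$$

By (10), the right side has norm at most $\|\beta\|/\omega_j\le2b\kappa\|r_B\|$. Therefore

$$|r_1|\le\frac{\|W_BP\|+2b\kappa}{\|Pw_1\|}\,\|r_B\|.$$

On the event under consideration, the numerator is bounded in $L^{s_1}$. The reciprocal of the denominator is bounded in $L^h$, by (iii) and $j-3>h$. Hölder's inequality gives (9) on this event.

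**Step 3: the case $\omega_j\le\tau/(2b)$.** By (7),

$$r_1=\frac{w_1'\tilde\beta}{1+w_1'\tilde\Omega w_1}.$$

The matrix $\Omega-\tilde\Omega$ is nonnegative definite with rank at most $b$. The ordered eigenvalues of $\tilde\Omega$ therefore satisfy $\tilde\omega_a\ge\omega_{a+b}$. It follows that

$$t_0:=1+\sum_{a\ge1}\tilde\omega_{aj}\ge1+\frac1j\sum_{a\ge j}\tilde\omega_a\ge1+\frac{\tau-1-b\omega_j}{j}\ge\frac{\tau}{2j}.$$

For $aj\le p_0$, let $P_a$ project onto the eigenvectors of $\tilde\Omega$ numbered $(a-1)j+1,\dots,aj$. Then

$$w_1'\tilde\Omega w_1\ge\sum_a\tilde\omega_{aj}\|P_aw_1\|^2.$$

Convexity of $x\mapsto1/x$ gives

$$\frac1{1+w_1'\tilde\Omega w_1}\le\frac\eta{t_0},\qquad\eta=\frac1{t_0}\Bigl(1+\sum_a\tilde\omega_{aj}\|P_aw_1\|^{-2}\Bigr).$$

Given rows $2,\dots,n$, the variable $\eta$ is a convex combination of variables bounded in $L^h$, by (iii) and $j-2>2h$. Using (10), we obtain

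$$|r_1|\le2j\,\eta\,\frac{|w_1'\tilde\beta|}{\|\tilde\beta\|}\,\tilde\kappa\,\|\tilde r_B\|.$$

Integrate first over $w_1$, using Hölder's inequality and (i), and then use the bound on $\tilde\kappa$. This proves (9) on the remaining event.

**Step 4: averaging over blocks.** Sum (9) over $n_0=\lfloor(n-1)/b\rfloor$ disjoint blocks. The Cauchy–Schwarz inequality and (8) give

$$n_0|r_1|\le2\Bigl(\Phi\sum_B\Lambda_B^2\Bigr)^{1/2},\qquad\text{so that}\qquad\frac{n_0r_1^2}{\Phi}\le\frac4{n_0}\sum_B\Lambda_B^2.$$

The last expression is bounded in $L^{\sigma/2}$, and $n/n_0\le2b$. As $\lambda\downarrow0$, $r_1$ tends to the first least-squares residual, and $\Phi$ tends to the residual sum of squares, which is positive. Fatou's lemma completes the proof. ∎

### Proof of Theorem 4.5

Let $a$ and $u$ be columns of $A$ and $U$. It suffices to prove

$$a'P_Vu\to0\quad\text{in probability}.\tag{11}$$

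Indeed, (4), Lemma 3.1 and Theorem 3.2 then show that all three statistics equal $A_C'U+o_P(1)$. A linear combination of the entries of these matrices, for one or several indices $i$, has the form $\sum_lx_l'\xi_l$, where the $\xi_l$ are independent copies of $\xi$. Assumption 1 gives $\max_l\|x_l\|\to0$, and Assumption 2 gives the Lindeberg condition. The joint covariance is the identity, by (3) and orthogonality of the designs.

**Cases (a) and (b).** Under (Sym), sign invariance and exchangeability give

$$\mathrm E(a'P_Vu)^2=n^{-1}\mathrm E\|P_Vu\|^2.$$

Under (Con), exchangeability and $a'\mathbf 1=0$ give the same relation as an inequality, with an extra factor of two on the right. Lemma 3.1 proves (11).

**A decomposition for cases (c) and (d).** We do not use the Convention here, so $\mathrm Ev_l=0$. Let $\Omega_{(l)}$ be the inverse Gram matrix of $V$ with row $l$ deleted, and let $\gamma_{(l)}$ be the corresponding coefficient of $u$ on $V$. Set both equal to zero if that Gram matrix has an eigenvalue below $cn$, with $c$ from Lemma 3.1. Define $\Omega_{(lj)}$ and $\gamma_{(lj)}$ in the same way after deleting two rows. Put

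$$e_l=u_l-v_l'\gamma_{(l)},\qquad h_l=v_l'\Omega_{(l)}v_l,\qquad\chi_l=\min\{1,\|v_l\|^2/(cn)\}.$$

With probability at least $1-ne^{-cn}$, the leave-one-out formula gives $a'P_Vu=\Delta_1+\Delta_2$, where

$$\Delta_1=\sum_la_lv_l'\gamma_{(l)},\qquad\Delta_2=\sum_la_le_l\frac{h_l}{1+h_l}.$$

Lemma 3.1(b), applied to $n-1$ rows, gives $\mathrm E\|\gamma_{(1)}\|^2\to0$. The same holds for $\gamma_{(12)}$.

For $l\ne j$, independence and $\mathrm Ev_l=0$ give

$$\mathrm E\bigl[v_l'\gamma_{(l)}\,v_j'\gamma_{(j)}\bigr]=\mathrm E\bigl[v_l'(\gamma_{(l)}-\gamma_{(lj)})\;v_j'(\gamma_{(j)}-\gamma_{(lj)})\bigr].$$

Since $(\sum_l|a_l|)^2\le n$, the Cauchy–Schwarz inequality yields

$$\mathrm E\Delta_1^2\le\mathrm E\|\gamma_{(1)}\|^2+n\,\mathrm E\|\gamma_{(1)}-\gamma_{(12)}\|^2.$$

On the event $\Omega_{(12)}\ne0$, the rank-one update formula gives

$$\|\gamma_{(1)}-\gamma_{(12)}\|^2\le(u_2-v_2'\gamma_{(12)})^2\chi_2/(cn).$$

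Conditioning on $\gamma_{(12)}$ bounds the expectation of the right side by $Kn^{-1}\sup_{\|x\|=1}\mathrm E[(x'\xi)^2\chi_1]$. This is $o(1/n)$, by uniform integrability and $\mathrm E\chi_1\le d/(cn)$.

On the event $\Omega_{(12)}=0$, use $\|\gamma_{(1)}\|^2\le\sum_lu_l^2/(cn)$. Deleting row $l$ can only decrease the smallest eigenvalue, so Lemma 3.1(a) gives $\mathrm E[u_l^2;\Omega_{(12)}=0]\le e^{-cn}$. Hence $\mathrm E\Delta_1^2\to0$.

**Case (c).** We may assume $s\le3$. Since $h_l/(1+h_l)\le\chi_l$, conditioning on $\gamma_{(l)}$ gives

$$\mathrm E|\Delta_2|\le K\sqrt n\sup_{\|x\|=1}\mathrm E\bigl[|x'\xi|\chi_1\bigr].$$

Let $\delta_L=\sup_{n,\|x\|=1}\mathrm E[|x'\xi|^s;|x'\xi|>L]$. On $\{|x'\xi|\le L\}$, use $\mathrm E\chi_1\le d/(cn)$. On the complement, use Hölder's inequality with

$$\chi_1\le\{\|v_1\|^2/(cn)\}^{(s-1)/2},\qquad\mathrm E\|v_1\|^s\le Kd^{s/2}.$$

This gives

$$\mathrm E|\Delta_2|\le KL\frac d{\sqrt n}+K\delta_L^{1/s}\Bigl(\frac{d^{s-1}}{n^{s-2}}\Bigr)^{1/2}.$$

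Let $n\to\infty$ and then $L\to\infty$. This proves (11).

**Case (d).** On the event $\Omega_{(12)}\ne0$, the rank-one update formula gives

$$|\operatorname{tr}\Omega_{(1)}-\operatorname{tr}\Omega_{(12)}|\le\chi_2/(cn).$$

On its complement the difference is at most $1/c$. The Efron–Stein inequality therefore gives $\operatorname{Var}(\operatorname{tr}\Omega_{(1)})=o(1/n)$. By condition (d),

$$\operatorname{Var}(h_1)\le Kd/(cn)^2+\operatorname{Var}(\operatorname{tr}\Omega_{(1)})=o(1/n).$$

Put $\theta_n=\mathrm Eh_1/(1+\mathrm Eh_1)$, so that $\theta_n\le d/(cn)\to0$. Since $x/(1+x)$ is 1-Lipschitz on $[0,\infty)$,

$$\mathrm E\Bigl|\Delta_2-\theta_n\sum_la_le_l\Bigr|\le\bigl\{n\,\mathrm Ee_1^2\operatorname{Var}(h_1)\bigr\}^{1/2}\to0.$$

Finally, $\sum_la_le_l=a'u-\Delta_1=O_P(1)$. Thus $\Delta_2\to0$ in probability, which proves (11). ∎
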